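\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\jw}{\mathrm{j}\omega}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\glpi}{\gamma_{\mathrm{LPI}}}
\newcommand{\gnom}{\gamma_{\mathrm{nom}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{\LARGE\bf The $H_\infty$ Observer Inequality for Delay Systems Computes the Optimal Gain under Vanishing Jitter of the Disturbance Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
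\maketitle

\begin{abstract}
This paper determines the optimal value of the Linear PI Inequality (LPI) of Wu, Shivakumar, Peet and Hua for observer design with $K$ delays in states, outputs and disturbances. The plant is assumed detectable and stabilizable through the disturbance, and the degree of the LPI variables is unrestricted. First, we show that arbitrarily small smooth variations of the delays (jitter) allow the delayed copies of a signal to approximate any joint distribution with equal marginals. Next, we prove that the LPI value equals the best $L_2$-gain of the associated observers under vanishing jitter of the disturbance delays. If a static feedthrough matrix is added as a variable, it equals the best such gain over all causal Lipschitz estimators which do not know the jitter, including nonlinear and time-varying ones. Finally, for constant delays, the LPI overestimates the best observer gain by a factor of at most $\sqrt K$. This factor is sharp for $K=2$ and as $K\to\infty$. Examples show that vanishing jitter can raise the gain above the strong $H_\infty$ norm by an unbounded factor.
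\end{abstract}

\section{Introduction}

When a Lyapunov method gives a bound larger than the true gain of a system, the excess may be a defect of the method. It may also reflect a perturbation which the model omits. We study this alternative for the estimation of $z$ from $y$ in the Delay-Differential Equation (DDE)
\begin{align}
\dot x(t)&=\textstyle\sum_{i=0}^K\big(A_ix(t-\tau_i)+B_iw_i(t)\big),\notag\\
z(t)&=\textstyle\sum_{i=0}^K\big(C_{1i}x(t-\tau_i)+D_{1i}w_i(t)\big),\notag\\
y(t)&=\textstyle\sum_{i=0}^K\big(C_{2i}x(t-\tau_i)+D_{2i}w_i(t)\big),\notag\\
w_i(t)&=w(t-\tau_i-\theta_i(t)).\label{plant}
\end{align}
Here $x(t)\in\R^n$, $w(t)\in\R^r$, $z(t)\in\R^p$, $y(t)\in\R^q$, $K\ge1$ and $0=\tau_0<\tau_1<\dots<\tau_K$. We put $\theta_0=0$ and call $\theta=(\theta_1,\dots,\theta_K)$ the \emph{jitter}.

For $\theta=0$, Wu, Shivakumar, Peet and Hua~\cite{Wu} rewrote \eqref{plant} as a Partial Integral Equation (PIE). They obtained an LPI whose solutions give observers with a guaranteed gain, and in their examples the bounds agree with Pad\'e approximations to four decimals. Sufficient conditions for more general delay structures were later given in~\cite{Feng}. A converse is known for the related Bessel--Legendre stability test~\cite{SG} with one delay~\cite{Bajodek}. These works do not identify the number which the LPI computes. Moreover, no example in~\cite{Wu} has a delayed disturbance in $z$, although the model allows it. We will see that in this case the LPI can be conservative at every degree.

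Delayed feedthrough is known to make the gain sensitive to the delays. Gumussoy and Michiels~\cite{GM} introduced the strong $H_\infty$ norm, the worst gain under vanishing \emph{constant} delay errors, and gave an exact formula for it. For time-varying errors, the results we know are sufficient conditions~\cite{KR,Damak,BP,Tal}. Poolla and Tikku~\cite{PT} showed that scaled norm bounds are exact against arbitrarily slow structured perturbations. Their perturbations, however, are general linear operators, whereas jitter can only reparameterize time.

Our main contribution (Theorem~\ref{thm:main}) is that the LPI is exact for the problem with vanishing jitter. For a detectable plant which is stabilizable through $w$, both the LPI value and the best observer gain under vanishing jitter equal
\[
\max\{\gamma_0,\ \nu(\mbf D_1)\},\qquad \mbf D_l:=\bmat{D_{l0}&\cdots&D_{lK}}.
\]
Here $\gamma_0$ is the optimal causal estimation gain without jitter, and $\nu$ is given by a small semidefinite program. With one additional matrix variable, the LPI gives the optimal gain under vanishing jitter among all causal Lipschitz estimators. We also obtain the time-varying counterpart of the formula in~\cite{GM} for retarded systems (Theorem~\ref{thm:gain}), and we bound the conservatism of the LPI for constant delays (Corollary~\ref{cor:gap}).

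The main step is the construction of the worst jitter in Section III. It rests on a coloring of an interval for which every permutation of the colors is almost produced by a smooth time change close to the identity.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}_T$ for the norm of $L_2[0,T]$. The norm $\norm{d}_{C^k}$ is the largest supremum norm of $d,d',\dots,d^{(k)}$. An arbitrary integer $k\ge1$ is fixed throughout. The closed right half-plane is $\Cp$ and the Laplace variable is $\lambda$. A transfer matrix and its input-output operator share a symbol. We set $\Delta(\lambda)=\lambda I-\sum_iA_ie^{-\lambda\tau_i}$ and $B(\lambda)=\sum_iB_ie^{-\lambda\tau_i}$, and define $C_l(\lambda)$ and $D_l(\lambda)$ in the same way as $B(\lambda)$. The column vector $(w_0,\dots,w_K)$ is denoted $\mbf w$. Finally, $Z=\R^n\times L_2^{K(n+r)}[-1,0]$.

\section{Estimators, Observers and the LPI}
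In this section we define the gains to be compared and recall the LPI.

\subsection{Estimators and Their Gains}
Signals in \eqref{plant} are locally square integrable and vanish for $t<0$. An \emph{estimator} is a map $F:y\mapsto\hat z$ with $F(0)=0$ for which there is a constant $\Lambda$ such that
\[
\norm{F(y)-F(\tilde y)}_T\le\Lambda\norm{y-\tilde y}_T\quad\text{for all }y,\tilde y,T.
\]
Thus $F$ is causal and has no access to $\theta$. It may be nonlinear and time-varying.

Let $J_\epsilon$ be the set of smooth jitters on $\R$ with $\norm{\theta_i}_{C^k}\le\epsilon$ for all $i$. For $0\le\epsilon<\min\{\tau_1,1/2\}$, define
\[
g_\epsilon(F)=\sup_{\theta\in J_\epsilon}\ \sup_{\norm{w}_T\ne0}\frac{\norm{z-F(y)}_T}{\norm{w}_T},
\]
where the inner supremum is over $w$ and $T$. The gain under \emph{vanishing jitter} and the optimal nominal gain are
\[
g_+(F)=\lim_{\epsilon\downarrow0}g_\epsilon(F),\qquad\gamma_0=\inf_Fg_0(F).
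\]

\subsection{Observers and the LPI}
Let $\X$ be the space of pairs $(\xi,w)$, where $w\in\R^r$ and $\xi=(x,\phi_1,\dots,\phi_K)\in Z$ satisfy $\phi_i\in W^{1,2}$ and $\phi_i(0)=(x,w)$. Put $v_0=(x,w)$, $v_i=\phi_i(-1)$ for $i\ge1$, and $H=\diag(\tau_1^{-1}I,\dots,\tau_K^{-1}I)$. Define
\begin{align*}
\mathsf f(\xi,w)&=\big(\textstyle\sum_{i=0}^K[A_i\ \ B_i]v_i,\ H\phi'\big),\\
\mathsf z(\xi,w)&=\textstyle\sum_{i=0}^K[C_{1i}\ \ D_{1i}]v_i,\\
\mathsf y(\xi,w)&=\textstyle\sum_{i=0}^K[C_{2i}\ \ D_{2i}]v_i.
\end{align*}
For $\theta=0$, the plant is $\dot\xi=\mathsf f(\xi,w)$ with outputs $\mathsf z$ and $\mathsf y$. Given a linear map $\mcl L=(L_1,L_{21},\dots,L_{2K}):\R^q\to Z$ and $N\in\R^{p\times q}$, the \emph{observer} $F_{\mcl L,N}$ is
\begin{align*}
\dot{\hat\xi}&=\mathsf f(\hat\xi,0)+\mcl L(\hat y-y),\qquad\hat\xi(0)=0,\\
\hat y&=\mathsf y(\hat\xi,0),\qquad\hat z=\mathsf z(\hat\xi,0)+N(y-\hat y).
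\end{align*}
The observers of~\cite{Wu} are those with $N=0$. For $\theta=0$, the state error obeys
\begin{equation}
\dot\xi=\mathsf f(\xi,w)+\mcl L\,\mathsf y(\xi,w).\label{err}
\end{equation}
We call $\mcl L$ \emph{stabilizing} if \eqref{err} with $w=0$ is exponentially stable on $Z$. Our detectability and stabilizability assumptions are as follows.

\smallskip
\noindent(A1) A stabilizing $\mcl L$ exists.

\noindent(A2) $\operatorname{rank}[\Delta(\lambda)\ \ B(\lambda)]=n$ for all $\lambda\in\Cp$.
\smallskip

Both hold for exponentially stable plants. No rank condition is imposed on the sensor noise.

The PIE state is $\mbf x=(x,\phi')$, and $(\mbf x,w)\mapsto(\xi,w)$ is a bijection from $Z\times\R^r$ to $\X$. The Partial Integral (PI) operators of~\cite{Wu} are determined by $\xi=\mcl T\mbf x+\mcl B_Tw$, $\mathsf f=\mcl A\mbf x+\mcl Bw$, $\mathsf z=\mcl C_1\mbf x+\mcl D_1w$ and $\mathsf y=\mcl C_2\mbf x+\mcl D_2w$. Put $\mcl F=\mcl P\mcl A+\mcl Z\mcl C_2$, $\mcl G=\mcl P\mcl B+\mcl Z\mcl D_2$, $\mcl C=\mcl C_1-N\mcl C_2$ and $\mcl D=\mcl D_1-N\mcl D_2$. The LPI is
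{\small
\[
\bmat{\mcl B_T^*\mcl G+\mcl G^*\mcl B_T-\gamma I&-\mcl D^T&-\mcl G^*\mcl T-\mcl B_T^*\mcl F\\ *&-\gamma I&\mcl C\\ *&*&\mcl F^*\mcl T+\mcl T^*\mcl F}\le0.
\]}%
It is affine in $(\mcl P,\mcl Z,N,\gamma)$, and for $N=0$ its left side is that of~\cite[Theorem 2]{Wu}. Evaluating on $(w,\upsilon,-\mbf x)$ and maximizing over $\upsilon$ gives the equivalent form
\begin{equation}
2\ip{\xi}{\mcl P\mathsf f+\mcl Z\mathsf y}+\gamma^{-1}|\mathsf z-N\mathsf y|^2-\gamma|w|^2\le0\ \text{ on }\X.\label{lpi}
\end{equation}
Here $\gamma>0$, $\mcl Z:\R^q\to Z$ is linear, and $\mcl P$ is a coercive self-adjoint PI operator:
\begin{align*}
\ip{\xi}{\mcl P\xi}={}&x^TPx+2x^T\textstyle\int Q\phi+\int\phi^TR_0\phi\\
&+\textstyle\iint\phi(s)^TR(s,\sigma)\phi(\sigma)\,d\sigma\,ds.
\end{align*}
The kernel $R(s,\sigma)=R(\sigma,s)^T$ equals $R_1$ for $\sigma<s$ and $R_2$ for $\sigma>s$. We allow $Q\in L_2$, $R_0=R_0^T\in W^{1,2}$ and $R_1,R_2\in C^1([-1,0]^2)$. This includes polynomial parameters of all degrees, and the class in~\cite[Theorem 3]{Wu}.

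Let $\glpi(N)$ be the infimum of the $\gamma$ for which \eqref{lpi} has a solution. A solution is \emph{strict} if the left side of \eqref{lpi} is at most $-\varepsilon(\norm{\xi}^2+|w|^2)$ for some $\varepsilon>0$. In that case $\ip{\xi}{\mcl P\xi}$ is a strict Lyapunov and storage functional for \eqref{err}. Hence, as in~\cite{Wu},
\begin{equation}
\mcl L=\mcl P^{-1}\mcl Z\text{ is stabilizing and }g_0(F_{\mcl L,N})\le\gamma.\label{suff}
\end{equation}

\subsection{A Norm on the Feedthrough}
For a block row $\mbf D=[D_0\ \cdots\ D_K]$, let $\nu(\mbf D)$ be the least $\gamma\ge0$ for which there are symmetric $r\times r$ matrices $S_i$ with
\begin{equation}
\mbf D^T\mbf D\preceq\diag(S_0,\dots,S_K),\qquad\textstyle\sum_{i=0}^KS_i=\gamma^2I.\label{primal}
\end{equation}
Let $\mathfrak S$ be the compact convex set of block matrices $\Sigma\succeq0$ with $\Sigma_{00}=\dots=\Sigma_{KK}$ and $\tr\Sigma_{00}=1$. The program \eqref{primal} in the variable $\gamma^2$ and its dual are both strictly feasible, so
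\begin{equation}
\nu(\mbf D)^2=\max_{\Sigma\in\mathfrak S}\tr(\mbf D\Sigma\mbf D^T).\label{dual}
\end{equation}
In particular, $\nu$ is a norm. It is a scaled small-gain bound, known in operator theory as the completely bounded norm of $(a_i)\mapsto\sum a_iD_i$ on $\ell_\infty^{K+1}$~\cite{Paulsen}. We use only \eqref{primal} and \eqref{dual}.

\section{Signals Generated by Small Jitter}
A time change with derivative close to $1$ nearly preserves the distribution of the values of a signal. The signals $w_0,\dots,w_K$ therefore have nearly equal distributions. We show that small jitter imposes no other constraint on their joint distribution.

\subsection{A Coloring of the Interval}
Let $\Omega$ be a finite set and $G$ its group of permutations. A \emph{coloring} is a step function $c:[0,1)\to\Omega$ which takes each value on a set of measure $1/|\Omega|$. The proof below works on widely separated scales, as in the method of Anosov and Katok~\cite{AK}.

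\begin{lem}\label{lem:color}
For every $\eta\in(0,1)$ there are a coloring $c$ and functions $d_\pi\in C_c^\infty(0,1)$, $\pi\in G$, such that $\norm{d_\pi}_{C^k}\le\eta$ and
\[
e_\pi:=\operatorname{meas}\{t\in[0,1):c(t+d_\pi(t))\ne\pi c(t)\}\le\eta.
\]
\end{lem}

\begin{proof}
If $d\in C_c^\infty(0,1)$ and $\norm{d}_{C^k}<1$, then $t\mapsto t+d(t)$ maps $[0,1)$ onto itself. Call $\beta>0$ \emph{attainable} if, for every $\eta\in(0,1)$, there are $c$ and $(d_\pi)$ with $\norm{d_\pi}_{C^k}\le\eta$ and $\sum_\pi e_\pi\le\beta$. The number $|G|$ is attainable. It suffices to show that if $\beta$ is attainable, then so is $(1-\frac1{2|G|})\beta$.

Fix $\eta$. Choose $\varphi\in C_c^\infty(0,1)$ equal to $1$ outside a set of measure at most $\beta/(2|G|)$. Next choose an integer $m\geq1$ with $\norm{\varphi}_{C^k}\le m\eta$. Then choose $c$ and $(d_\pi)$ with $\norm{d_\pi}_{C^k}\le\eta m^{-k}$ and $\sum e_\pi\le\beta$. Let $\rho\in G$ maximize $e_\rho$. For $0\le j<m$ and $t\in[0,1)$, define
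\begin{align*}
\tilde c\big(\tfrac{j+t}m\big)&=\rho^jc(t),\\
\tilde d_\pi\big(\tfrac{j+t}m\big)&=\tfrac1m\,d_{\rho^{-j}\pi\rho^j}(t)\quad(\pi\ne\rho),
\end{align*}
and put $\tilde d_\rho=\varphi/m$. Then $\tilde c$ is a coloring, and every $\tilde d_\pi$ lies in $C_c^\infty(0,1)$ with $C^k$ norm at most $\eta$. Let $\tilde e_\pi$ denote the new errors.

We have $\tilde c(t+1/m)=\rho\tilde c(t)$ whenever $t+1/m<1$. This applies at every point where $\varphi=1$, so $\tilde e_\rho\le\beta/(2|G|)$.

Let $\pi\ne\rho$ and $\pi_j=\rho^{-j}\pi\rho^j$. If $c(t+d_{\pi_j}(t))=\pi_jc(t)$, then $u=(j+t)/m$ satisfies
\[
\tilde c(u+\tilde d_\pi(u))=\rho^j\pi_jc(t)=\pi\tilde c(u).
\]
Hence $\tilde e_\pi\le\frac1m\sum_je_{\pi_j}$. Conjugation by $\rho$ permutes $G\setminus\{\rho\}$, so
\[
\sum_{\pi\ne\rho}\tilde e_\pi\le\sum_{\pi\ne\rho}e_\pi\le\Big(1-\frac1{|G|}\Big)\beta.
\]
Adding the bound for $\tilde e_\rho$ proves the claim.
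\end{proof}

\subsection{Realizing a Joint Distribution}
We realize two distributions at once, because the lower bound for general estimators will compare two experiments.

\begin{thm}\label{thm:real}
Suppose $W^l=(W^l_0,\dots,W^l_K)$, $l=1,2$, are square integrable random vectors on one probability space. Suppose that, for each $l$, the vectors $W^l_i\in\R^r$ have the same law. Then for every integer $m\ge1$ there are signals $w^{l,m}$ on $\R$ and jitters $\theta^{l,m}\in J_{2/m}$, all of period $1/m$, with the following property. Put
\[
w_i^{l,m}(t)=w^{l,m}(t-\tau_i-\theta_i^{l,m}(t)).
\]
For $t$ uniform on a period, the law of $(\mbf w^{1,m}(t),\mbf w^{2,m}(t))$ tends to that of $(W^1,W^2)$ in quadratic Wasserstein distance as $m\to\infty$.
\end{thm}

\begin{proof}
Apply one finite-valued quantizer to all the $W_i^l$. This preserves the equalities of marginals, and its mean square error can be made arbitrarily small. On the resulting finite set, the laws satisfying these equalities form a polytope defined over $\mathbb Q$, in which rational points are dense.

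Thus the law of $(W^1,W^2)$ is within distance $1/m$ of the law of a family of functions $f_i^l:\Omega\to\R^r$ on a finite uniform probability space, with $f_i^l$ distributed as $f_0^l$. Consequently $f_i^l=f_0^l\circ\pi_{il}$ for some permutations $\pi_{il}$ of $\Omega$.

Apply Lemma~\ref{lem:color} with $\eta\le m^{-k}$, and extend $c$ and $d_\pi$ with period $1$. Define $w^{l,m}(t)=f_0^l(c(mt))$ and
\[
\theta_i^{l,m}(t)=\frac{\lceil m\tau_i\rceil}m-\tau_i-\frac{d_{\pi_{il}}(mt)}m,\qquad i\ge1.
\]
Then $\theta^{l,m}\in J_{2/m}$. Outside a fraction $2K\eta$ of each period, we have for all $i\ge1$ and both $l$
\[
w_i^{l,m}(t)=f_0^l\big(c(mt+d_{\pi_{il}}(mt))\big)=f_i^l(c(mt)).
\]
The $f_i^l$ are bounded and were chosen before $\eta$. For small $\eta$, the exceptional set therefore adds at most $1/m$ to the distance.
\end{proof}

We use Theorem~\ref{thm:real} with centered $W^l$ and $\E|W_0^l|^2=1$, and we reset $w^{l,m}$ to zero for $t<0$. Put $T_0=\tau_K+1$ and fix $T>T_0$. The periods tend to zero and the first two moments converge. Hence, as $m\to\infty$:

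\smallskip
\noindent(P1) $\mbf w^{l,m}\to0$ weakly in $L_2[0,T]$, and $\norm{w^{l,m}}_T^2\to T$.

\noindent(P2) The integral over $[T_0,T]$ of any quadratic form in $(\mbf w^{1,m},\mbf w^{2,m})$ tends to $T-T_0$ times its expectation at $(W^1,W^2)$.

\noindent(P3) $\norm{\mbf w^{l,m}}_{T_0}$ is bounded independently of $m$ and $T$.

\section{Estimation of Time-Delay Systems under Jitter}
We first compute the gain of a fixed observer, then bound the gain of every estimator, and then compare both with the LPI.

\subsection{The Gain of a Fixed System}

\begin{thm}\label{thm:gain}
Suppose $E_0,\dots,E_K\in H_\infty$ are real transfer matrices with $E_i(\jw)\to D_i$ as $|\omega|\to\infty$. Then the supremum over $\theta\in J_\epsilon$ of the $L_2$-gain of $w\mapsto\sum_iE_iw_i$ tends, as $\epsilon\downarrow0$, to
\[
\max\Big\{\big\lVert\textstyle\sum_iE_ie^{-\lambda\tau_i}\big\rVert_\infty,\ \nu(\mbf D)\Big\}.
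\]
\end{thm}

\begin{proof}
The choice $\theta=0$ gives the first term as a lower bound. For the second, let $W^1=W^2$ be centered Gaussian with a covariance that is optimal in \eqref{dual}, and apply Theorem~\ref{thm:real}. The Fourier multiplier $E_i-D_i$ vanishes at infinity, so its compression to $L_2[0,T]$ is compact. By (P1) and (P2), the input norm tends to $\sqrt T$ and the output norm on $[T_0,T]$ tends to $\nu(\mbf D)\sqrt{T-T_0}$. Letting $T\to\infty$ gives the lower bound for every $\epsilon>0$.

For the upper bound, work on $L_2(\R)$ and write $w_i=\mcl S_i^\theta w$. The matrices $S_i$ in \eqref{primal} are positive semidefinite. A change of variable in each integral $\int w_i^TS_iw_i$ therefore gives
\begin{equation}
\big\lVert\textstyle\sum_iD_i\mcl S_i^\theta\big\rVert\le\nu(\mbf D)/\sqrt{1-\epsilon}.\label{hf}
\end{equation}
Let $\Pi$ be the projection onto frequencies in $[-\omega_0,\omega_0]$, and let $\Pi^\perp=I-\Pi$. For any function $\vartheta$ with $|\vartheta|\le\epsilon$, the Cauchy--Schwarz inequality gives
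\begin{equation}
\norm{u(\cdot+\vartheta(\cdot))-u}\le\sqrt2\,\epsilon\norm{u'}.\label{shift}
\end{equation}
Thus $(\mcl S_i^\theta-\mcl S_i^0)\Pi=O(\epsilon)$ in norm, for fixed $\omega_0$ and uniformly on $J_\epsilon$. The adjoint of $\mcl S_i^\theta$ is $u\mapsto(1+\vartheta')u(\cdot+\tau_i+\vartheta(\cdot))$, with $|\vartheta|\le\epsilon$ and $|\vartheta'|\le2\epsilon$. Hence $\Pi(\mcl S_i^\theta-\mcl S_i^0)=O(\epsilon)$ as well. Since $\Pi$ commutes with $E_i$ and $\mcl S_i^0$, the operator $\mcl E_\theta=\sum_iE_i\mcl S_i^\theta$ satisfies
\[
\mcl E_\theta=\Pi\mcl E_0\Pi+\Pi^\perp\mcl E_\theta\Pi^\perp+O(\epsilon).
\]
The norm of the block diagonal part is the larger of the norms of its blocks. The first is at most $\norm{\mcl E_0}$. By \eqref{hf}, the second is at most
\[
\frac{\nu(\mbf D)}{\sqrt{1-\epsilon}}+\sqrt2\sum_i\sup_{|\omega|\ge\omega_0}\norm{E_i(\jw)-D_i}.
\]
Let $\epsilon\downarrow0$ and then $\omega_0\to\infty$.
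\end{proof}

The strong $H_\infty$ norm of a stable retarded system is given by the same formula with $\max_{|u_i|=1}\norm{\sum u_iD_i}$ in place of $\nu(\mbf D)$~\cite[Proposition 10 and Theorem 12]{GM}. Example 2 separates the two.

Write $\mbf D(N)=\mbf D_1-N\mbf D_2$. By Lemma~\ref{lem:tf} in the Appendix, an observer with stabilizing $\mcl L$ is an estimator, and Theorem~\ref{thm:gain} applies to its error. Therefore
\begin{equation}
g_+(F_{\mcl L,N})=\max\{g_0(F_{\mcl L,N}),\ \nu(\mbf D(N))\}.\label{fixed}
\end{equation}

\subsection{A Lower Bound for All Estimators}
Put $\nu_*=\min_N\nu(\mbf D(N))$. As is usual in optimal recovery, we look for two experiments with nearly equal measurements and distant outputs.

\begin{lem}\label{lem:all}
Every estimator satisfies $g_\epsilon(F)\ge\nu_*$ for every $\epsilon>0$.
\end{lem}

\begin{proof}
The function $\tr(\mbf D(N)\Sigma\mbf D(N)^T)$ is convex in $N$ and linear on the compact set $\mathfrak S$. By \eqref{dual} and the minimax theorem, there is a centered Gaussian $W$ with covariance in $\mathfrak S$ such that $\min_N\E|\mbf D(N)W|^2=\nu_*^2$.

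Let $\bar W=\E[W\,|\,\mbf D_2W]$, $W^1=W$ and $W^2=2\bar W-W$. The residual $W-\bar W$ is symmetric and independent of $\bar W$, so $W^2$ has the law of $W$. Also, $\mbf D_1\bar W$ is the best linear estimate of $\mbf D_1W$ from $\mbf D_2W$. Thus
\[
\mbf D_2(W^1-W^2)=0,\qquad\E|\mbf D_1(W^1-W^2)|^2=4\nu_*^2.
\]
Apply Theorem~\ref{thm:real}, and let $x^l,y^l,z^l$ be the responses of \eqref{plant}, omitting the index $m$. The map $\mbf w\mapsto x$ is bounded from $L_2[0,T]$ to $W^{1,2}[0,T]$, hence compact into $L_2[0,T]$. By (P1), $\norm{x^l}_T\to0$. By (P2) and (P3),
\begin{align*}
\limsup_m\norm{y^1-y^2}_T&\le C,\\
\liminf_m\norm{z^1-z^2}_T&\ge2\nu_*\sqrt{T-T_0},
\end{align*}
with $C$ independent of $T$. For $m\ge2/\epsilon$, the triangle inequality gives
\[
\norm{z^1-z^2}_T\le g_\epsilon(F)\textstyle\sum_l\norm{w^l}_T+\Lambda\norm{y^1-y^2}_T.
\]
Hence $2\nu_*\sqrt{T-T_0}\le2g_\epsilon(F)\sqrt T+\Lambda C$. Let $T\to\infty$.
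\end{proof}

\subsection{The Value of the LPI}
The next lemma shows that neither the integral kernels nor coupling between delay channels can take the LPI below $\nu$.

\begin{lem}\label{lem:nec}
Suppose \eqref{lpi} has a solution. Then $\gamma\ge\nu(\mbf D(N))$.
\end{lem}

\begin{proof}
Put $M=R_0H$. We test \eqref{lpi} with $x=0$ and $v_i=(0,w_i)$, where $w_0=w$. Its left side is
\begin{align}
&2\textstyle\int\phi^TM\phi'+2\iint\phi(s)^TR(s,\sigma)H\phi'(\sigma)\,d\sigma\,ds\notag\\
&\quad+\ip{\phi}{\mcl K\mbf w}+\gamma^{-1}|\mbf D(N)\mbf w|^2-\gamma|w_0|^2\label{test}
\end{align}
for a fixed linear map $\mcl K$ into $L_2$. The second and third terms tend to zero if $\mbf w$ is fixed, $\phi\to0$ in $L_2$, and $\phi'$ is bounded in $L_1$.

First take $\mbf w=0$ and $\phi(s)=\psi(m(s-s_0))$, with $s_0\in(-1,0)$ and $\psi$ smooth and compactly supported. Letting $m\to\infty$ gives $\int\psi^TM(s_0)\psi'\le0$. Replacing $\psi(s)$ by $\psi(-s)$ gives equality. The choice $\psi=a\psi_1+b\psi_2$, with scalar functions satisfying $\int\psi_1\psi_2'\ne0$, gives $a^TM(s_0)b=b^TM(s_0)a$. Thus $R_0H=HR_0$. Since the delays are distinct, $M=\diag(M_1,\dots,M_K)$ with symmetric blocks.

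Next take $\mbf w=0$ and $\phi_i(s)=a\,\psi(s)\sin(ms)$, with scalar $\psi\in C_c^\infty(-1,0)$ and all other channels zero. Let $R^{ii}$ be the corresponding diagonal block of $R$. The scalar kernel $a^TR^{ii}(s,\sigma)a$ is symmetric, so it is continuous across $s=\sigma$. Integration by parts in $\sigma$ turns the second term of \eqref{test} into a quadratic form in $\psi(s)\sin(ms)$ with a fixed bounded kernel. It therefore tends to zero. The first term tends to $-\frac12\int\psi^2a^TM_i'a$. Hence $M_i'\succeq0$ almost everywhere, and $M_i(0)\succeq M_i(-1)$.

Finally, fix $\mbf w$. Let $\phi_i$ pass linearly from each of its boundary values to zero within distance $1/m$, and vanish elsewhere. In the limit,
\begin{align*}
&\textstyle\sum_{i=1}^K\big(v_0^TM_i(0)v_0-v_i^TM_i(-1)v_i\big)\\
&\qquad+\gamma^{-1}|\mbf D(N)\mbf w|^2-\gamma|w_0|^2\le0.
\end{align*}
We may replace $M_i(0)$ by $M_i(-1)$. Then \eqref{primal} holds with $S_i$ the lower right $r\times r$ block of $\gamma M_i(-1)$ for $i\ge1$, and $S_0=\gamma^2I-\sum_{i\ge1}S_i$.
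\end{proof}

The following converse is proved in the Appendix.

\begin{lem}\label{lem:conv}
Suppose (A1) and (A2) hold and $\gamma>\max\{\gamma_0,\nu(\mbf D(N))\}$. Then \eqref{lpi} has a strict solution in which all parameters of $\mcl P$ and $\mcl Z$ are polynomials and $R_1=R_2$.
\end{lem}

\begin{thm}\label{thm:main}
Suppose (A1) and (A2) hold. Then, for every $N$,
\begin{equation}
\glpi(N)=\inf_{\mcl L}g_+(F_{\mcl L,N})=\max\{\gamma_0,\nu(\mbf D(N))\},\label{mainA}
\end{equation}
where $\mcl L$ ranges over the stabilizing gains. Moreover,
\begin{equation}
\min_N\glpi(N)=\inf_Fg_+(F)=\max\{\gamma_0,\nu_*\},\label{mainB}
\end{equation}
where $F$ ranges over all estimators. For every $\gamma>\glpi(N)$ there is a strict polynomial solution of \eqref{lpi}. Every strict solution gives $g_+(F_{\mcl L,N})\le\gamma$ with $\mcl L=\mcl P^{-1}\mcl Z$.
\end{thm}

\begin{proof}
By (A1) and Lemma~\ref{lem:tf}, $\gamma_0$ is finite. Lemma~\ref{lem:conv} then shows that strict solutions exist and that $\glpi(N)\le\max\{\gamma_0,\nu(\mbf D(N))\}$. By \eqref{fixed}, this maximum is at most $\inf_{\mcl L}g_+(F_{\mcl L,N})$.

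For a strict solution, \eqref{suff}, \eqref{fixed} and Lemma~\ref{lem:nec} give $g_+(F_{\mcl L,N})\le\gamma$. The left side of \eqref{lpi} is convex in $(\mcl P,\mcl Z,\gamma)$. Any solution can therefore be made strict, with an arbitrarily small change of $\gamma$, by a convex combination with a strict one. Hence $\inf_{\mcl L}g_+(F_{\mcl L,N})\le\glpi(N)$. This proves \eqref{mainA} and, with Lemma~\ref{lem:conv}, the last two assertions.

Minimizing \eqref{mainA} over $N$ gives
\[
\inf_Fg_+(F)\le\min_N\glpi(N)=\max\{\gamma_0,\nu_*\}.
\]
The reverse inequality follows from $g_+\ge g_0$ and Lemma~\ref{lem:all}.
\end{proof}

These values do not depend on $k$. The lower bounds use only periodic jitter, and the upper bounds use only bounds on $\theta$ and $\theta'$.

If the plant is exponentially stable, the jitter may also act on the state delays without changing $g_+$. To see this, regard $\delta_i(t)=x(t-\tau_i-\theta_i(t))-x(t-\tau_i)$ as additional inputs. Stability gives $\norm{\dot x}_T\le C(\norm w_T+\sum\norm{\delta_i}_T)$, and the argument for \eqref{shift} gives $\norm{\delta_i}_T\le\sqrt2\epsilon\norm{\dot x}_T$. For small $\epsilon$, the signals $z$, $y$ and $F(y)$ thus change by $O(\epsilon)\norm w_T$, uniformly in $T$. We make no such claim for unstable plants.

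\subsection{Conservatism for Constant Delays}
Let $\gnom=\inf_{\mcl L}g_0(F_{\mcl L,0})$, over stabilizing $\mcl L$. This is the optimal constant-delay gain of the observers of~\cite{Wu}. The proof below is a matrix version of a classical averaging argument for Sidon constants.

\begin{cor}\label{cor:gap}
Suppose (A1) and (A2) hold. Then
\[
\gnom\le\glpi(0)\le\sqrt K\,\gnom.
\]
If at most two of $D_{10},\dots,D_{1K}$ are nonzero, then $\glpi(0)=\gnom$.
\end{cor}

\begin{proof}
The first inequality follows from \eqref{mainA}. Let $\delta=\sup_\omega\norm{D_1(\jw)}$. By Lemma~\ref{lem:tf}, the nominal error transfer matrix of $F_{\mcl L,0}$ is $D_1(\jw)+o(1)$ as $|\omega|\to\infty$. Since $D_1(\jw)$ is almost periodic, $\gnom\ge\max\{\gamma_0,\delta\}$. It remains to prove $\nu(\mbf D_1)\le\sqrt K\delta$.

Average $D_1(\jw)^*D_1(\jw)\preceq\delta^2I$ over $\omega=\omega_0+2\pi m/\tau_K$, $m=1,2,\dots$. The numbers $\tau_i/\tau_K$, $0\le i<K$, are distinct modulo $1$. As $\omega_0$ is arbitrary, we obtain for every $|u|=1$
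\[
(D_{10}+uD_{1K})^*(D_{10}+uD_{1K})+\!\!\sum_{0<i<K}\!\!D_{1i}^TD_{1i}\preceq\delta^2I.
\]
Let $W$ be centered Gaussian with covariance in $\mathfrak S$. Since $W_0$ and $W_K$ have the same law, they can be taken as consecutive terms of a stationary Markov chain. Integrating the last inequality against its matrix spectral measure gives
\[
\E|D_{10}W_0+D_{1K}W_K|^2+\sum_{0<i<K}\E|D_{1i}W_i|^2\le\delta^2,
\]
where we again used the equality of marginals. There are $K$ terms on the left, so $\E|\mbf D_1W|^2\le K\delta^2$. Now apply \eqref{dual}.

Deleting zero blocks and translating the remaining delays changes neither $\nu$ nor $\delta$. The last assertion therefore follows from the bound $\nu\le\delta$ for $K=1$.
\end{proof}

\section{Examples}
In these examples $\dot x=-x+w$, $y=x$ and $z=\sum_iD_iw_i$. Assumptions (A1) and (A2) hold, and $\mbf D_2=0$. The observer with $\mcl L=0$ and $N=0$ returns $\hat z=0$. By the proof of Corollary~\ref{cor:gap}, $\gnom=\delta$. Also $\gamma_0\le\delta\le\nu(\mbf D)$, the last inequality following from \eqref{primal} with $w_i=e^{-\jw\tau_i}w$. Hence $\glpi(N)=\nu(\mbf D)$ for every $N$.

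\paragraph{Example 1}
Let $r=1$, $\tau_i=i$ and $z=w_0+2w_1-w_2$. On the unit circle, $|1+2u-u^2|^2=4+4(\operatorname{Im}u)^2$, so $\gnom=2\sqrt2$. For scalars, \eqref{dual} gives $\nu(\mbf D)=\sum|D_i|=4$. The factor $\sqrt K$ is thus attained for $K=2$, and no increase of degree reduces it.

\paragraph{Example 2}
If all $D_i$ are orthogonal, then $\nu(\mbf D)=K+1$. To verify this, take $S_i=(K+1)I$ in \eqref{primal} and $\Sigma=\mbf D^T\mbf D/r$ in \eqref{dual}. Consider
\[
z=w_0+\bmat{0&1\\1&0}w_1+\bmat{1&0\\0&-1}w_2.
\]
For every choice of constant delays, the frequency response has Frobenius norm $\sqrt6$. The zero estimator therefore has strong $H_\infty$ error norm at most $\sqrt6$. By Lemma~\ref{lem:all}, however, no estimator has $g_\epsilon<3$ for any $\epsilon>0$.

More generally, let $D_0,\dots,D_K$ be anticommuting symmetric orthogonal matrices. Then $\norm{\sum a_iD_i}=|a|$ for real $a$. Splitting into real and imaginary parts gives $\norm{\sum u_iD_i}\le\sqrt{2(K+1)}$ whenever $|u_i|=1$. The gain under vanishing jitter thus exceeds the strong $H_\infty$ norm by a factor of at least $\sqrt{(K+1)/2}$.

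\paragraph{Example 3}
Kahane proved that there are complex numbers $a_0,\dots,a_K$ of modulus one with $\max_{|u|=1}|\sum a_iu^i|=(1+o(1))\sqrt K$ as $K\to\infty$; see~\cite{BB}. Take $\tau_i=i$, and let $D_i$ be the rotation of $\R^2$ given by $a_i$. These matrices are simultaneously unitarily equivalent to $\diag(a_i,\bar a_i)$. Hence $\gnom=(1+o(1))\sqrt K$, while $\glpi(0)=K+1$. The factor in Corollary~\ref{cor:gap} is therefore asymptotically sharp, including its constant.

\section{Conclusion}
For detectable plants which are stabilizable through the disturbance, we have identified the value of the observer LPI of~\cite{Wu}. It can exceed the best constant-delay observer gain by a factor of up to $\sqrt K$, and the whole excess is realized by arbitrarily small smooth jitter of the disturbance delays. Once a static feedthrough is included, no causal Lipschitz estimator improves on the LPI value under such jitter. Our worst-case disturbances have very high frequencies, and the results concern disturbances without a bandwidth limit. We have not estimated the bandwidth needed for a given $\epsilon$, or the polynomial degree needed for a given accuracy.

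\begin{appendix}
\subsection{Transfer Matrices of the Observer}
For a gain $\mcl L$, define
\begin{align*}
\ell_i(\lambda)&=\tau_i\textstyle\int_{-1}^0e^{-\lambda\tau_i(1+s)}L_{2i}(s)\,ds,\\
a&=L_1+\textstyle\sum_{i\ge1}[A_i\ \ B_i]\ell_i,\quad c_l=\sum_{i\ge1}[C_{li}\ \ D_{li}]\ell_i,\\
\Theta&=\bmat{\Delta&-a\\-C_2&I-c_2},\quad\Gamma=[C_1\ \ \,c_1-N]\,\Theta^{-1}.
\end{align*}

\begin{lem}\label{lem:tf}
A gain $\mcl L$ is stabilizing if and only if $\Theta$ is invertible throughout $\Cp$. The stabilizing gains form an open set. If $\mcl L$ is stabilizing, then $F_{\mcl L,N}\in H_\infty$, and for every jitter
\[
z-\hat z=\textstyle\sum_iE_iw_i,\qquad E_i=D_{1i}+\Gamma\bmat{B_i\\D_{2i}}\in H_\infty.
\]
Moreover, $\Theta^{-1}\to\diag(0,I)$ and $E_i\to D_{1i}-ND_{2i}$ as $|\lambda|\to\infty$ in $\Cp$.
\end{lem}

\begin{proof}
The observation $\mathsf y(\cdot,0)$ is admissible for the delay semigroup, and $\mcl L$ is bounded. Hence \eqref{err} with $w=0$ generates a $C_0$-semigroup, with generator domain $\{\xi:(\xi,0)\in\X\}$~\cite[Section 5.4]{TW}.

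By the Riemann--Lebesgue lemma, $\ell_i\to0$ at infinity in $\Cp$. Thus
\[
\diag\big((\lambda+1)^{-1}I,I\big)\Theta=\bmat{I&0\\-C_2&I}+o(1),
\]
which gives $\Theta^{-1}\to\diag(0,I)$. If $\Theta$ is invertible on $\Cp$, its inverse is therefore bounded there. This property is open in $\mcl L$, because a small change of $\mcl L$ gives a uniformly small change of $\Theta$.

Solving $\lambda\phi_i=\tau_i^{-1}\phi_i'+L_{2i}\mathsf y$ gives $v_i=e^{-\lambda\tau_i}v_0+\ell_i\mathsf y$. The eigenvalue equation for \eqref{err} thus reduces to $\Theta(\lambda)(x,\mathsf y)=0$, so invertibility is necessary for stability. The resolvent equation reduces in the same way to an equation with matrix $\Theta$. Its right side is bounded by a constant times the norm of the data, uniformly in $\Cp$, and $\phi$ is recovered with a similar bound. If $\Theta^{-1}$ is bounded, so is the resolvent. The Gearhart--Pr\"uss theorem then gives exponential stability.

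Finally, the same elimination in the observer gives
\[
\Theta\bmat{-\hat x\\y-\hat y}=\bmat{0\\y},\qquad\Theta\bmat{x-\hat x\\y-\hat y}=\sum_i\bmat{B_i\\D_{2i}}w_i,
\]
and $\hat z=C_1\hat x-(c_1-N)(y-\hat y)$. The remaining assertions follow.
\end{proof}

\subsection{Constructing a Solution of the LPI}
We use two published results.

\emph{Leech's theorem}~\cite{Leech}. Suppose $U,V\in H_\infty$ are real transfer matrices and $\norm{Vw}_T\le\norm{Uw}_T$ for all $w$ and $T$. Then $V=XU$ for some $X\in H_\infty$ with $\norm X_\infty\le1$. This is the usual Toeplitz operator statement after transposition and reversal of time.

\emph{The strict KYP lemma}~\cite{BV}. Suppose $A,B$ are real matrices and $\Phi(\eta,u)$ is a real quadratic form. Suppose its Hermitian extension is negative at every nonzero $(\eta,u)$ such that either $\eta=0$, or $\jw\eta=A\eta+Bu$ for some real $\omega$. Then $2\eta^TP(A\eta+Bu)+\Phi(\eta,u)$ is negative definite for some real symmetric $P$. No assumption on $(A,B)$ is needed.

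\smallskip
\noindent\emph{Proof of Lemma~\ref{lem:conv}.}
Replacing $z$ by $z-Ny$ changes neither $\gamma_0$ nor the assumptions, so we take $N=0$. Fix $\gamma_1,\gamma_2$ with
\[
\max\{\gamma_0,\nu(\mbf D_1)\}<\gamma_1<\gamma_2<\gamma.
\]
By Lemma~\ref{lem:tf} and the density of polynomials, we may fix a polynomial stabilizing gain $\mcl L$. Throughout the proof, $\theta=0$.

\emph{Step 1: a linear correction of the observer.}
An estimator with $g_0(F)<\gamma_1$ gives $\norm z_T\le g_0(F)\norm w_T+\Lambda\norm y_T$. Hence, for some $\Lambda_1$,
\[
\norm z_T^2\le\gamma_1^2\norm w_T^2+\Lambda_1^2\norm y_T^2.
\]
Let $G_l=C_l\Delta^{-1}B+D_l$. Let $b$ be the product of the factors $(\lambda-\lambda_j)/(\lambda+1)$ over the finitely many zeros $\lambda_j$ of $\det\Delta$ in $\Cp$, with multiplicity. Then $bG_l\in H_\infty$. Apply the inequality to the inputs $bw$, and use Leech's theorem with $V=bG_1$ and $U$ the column $(\gamma_1bI,\Lambda_1bG_2)$. Dividing by $b$ yields $F_1\in H_\infty$ with $\norm{G_1-F_1G_2}_\infty\le\gamma_1$.

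Put $F_0=F_{\mcl L,0}$ and $\tilde G_1=G_1-F_0G_2$, and define
\[
[\tilde M\ \ \tilde G_2]=[0\ \ I]\,\Theta^{-1}\bmat{0&B\\I&D_2}.
\]
Then $\tilde G_1,\tilde G_2\in H_\infty$ are the transfer matrices of \eqref{err} from $w$ to $\mathsf z$ and $\mathsf y$, and $\tilde G_2=\tilde MG_2$. The meromorphic matrix $Y=(F_1-F_0)\tilde M^{-1}$ satisfies
\[
\tilde G_1-Y\tilde G_2=G_1-F_1G_2.
\]
In particular, $Y[\tilde M\ \ \tilde G_2]$ is bounded.

Suppose $\eta^*[\tilde M\ \ \tilde G_2]=0$ at a point of $\Cp$, and put $[\alpha^*\ \ \beta^*]=[0\ \ \eta^*]\Theta^{-1}$. Then $\beta=0$, $\alpha^*B=0$ and $\alpha^*\Delta=0$. By (A2), $\alpha=0$ and so $\eta=0$. Since $\tilde M\to I$ at infinity, the smallest singular value of $[\tilde M\ \ \tilde G_2]$ has a positive lower bound on $\Cp$. Hence $Y\in H_\infty$.

\emph{Step 2: a rational correction.}
The matrices $\tilde G_l-D_l$ vanish at infinity, so $\tilde G_l$ is uniformly continuous on $\Cp$. Replace $Y(\lambda)$ by $Y(\lambda+\varepsilon)$ with $\varepsilon>0$ small. Then $Y$ is continuous on $\Cp$ and $\norm{\tilde G_1-Y\tilde G_2}_\infty\le\gamma_2$. By \eqref{primal}, $\norm{D_1(\jw)}\le\nu(\mbf D_1)$. Thus $\norm{\tilde G_1(\jw)}\le\gamma_2$ outside a compact interval.

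Let $\rho=(1+\lambda)^{-\alpha}$ with $\alpha>0$. On $\Cp$ we have $|\rho|\le1$ and $|\arg\rho|\le\alpha\pi/2$, so $|\rho|+|1-\rho|\le1+\alpha\pi/2$. Also, $\rho\to1$ uniformly on compact sets as $\alpha\downarrow0$. The identity
\[
\tilde G_1-\rho Y\tilde G_2=(1-\rho)\tilde G_1+\rho(\tilde G_1-Y\tilde G_2)
\]
shows that its left side has norm less than $\gamma$ for small $\alpha$.

The matrix $\rho Y$ is continuous on $\Cp$ and vanishes at infinity. By polynomial approximation in the disc algebra, it is a uniform limit of stable strictly proper rational matrices. Averaging an approximant $Y$ with $\overline{Y(\bar\lambda)}$ makes it real. We may therefore assume
\begin{equation}
Y=C_Y(\lambda I-A_Y)^{-1}B_Y,\quad\norm{\tilde G_1-Y\tilde G_2}_\infty<\gamma,\label{rat}
\end{equation}
with $A_Y$ Hurwitz.

\emph{Step 3: a polynomial storage functional.}
Append $\dot\zeta=A_Y\zeta+B_Y\mathsf y$ and $e=\mathsf z-C_Y\zeta$ to \eqref{err}. This cascade is exponentially stable. Put $\chi=(x,\zeta)$ and $v=(v_1,\dots,v_K)$. Then $\dot\chi$, $\mathsf y$, $e$ and $v_0$ are linear functions of $(\chi,w,v)$.

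Since $\gamma>\nu(\mbf D_1)$, we can choose $S_i$ satisfying \eqref{primal} for $\mbf D_1$ with strict matrix inequality. Define $U_i(s)=\diag(\kappa I_n,S_i)+\mu(1+s)I$ and
\[
\Phi_0=|e|^2-\gamma^2|w|^2+\sum_{i=1}^K\big(v_0^*U_i(0)v_0-v_i^*U_i(-1)v_i\big).
\]
Consider $\Phi_0$ at $\chi=0$. For $\mu=0$, it is negative definite on the subspace where the first $n$ components of every $v_i$ vanish. We can thus fix $\kappa$ large, and then $\mu>0$ small, so that it is negative definite in all of $(w,v)$.

Let $V_1=\sum_i\tau_i\int\phi_i^*U_i\phi_i$, and let $\Xi$ be the polynomial with blocks $\tau_iU_iL_{2i}$. A dot will denote differentiation along the vector field of the cascade. Integration by parts gives
\begin{align}
\dot V_1+|e|^2-\gamma^2|w|^2&=\Phi_0+2\operatorname{Re}\ip\phi{\Xi\mathsf y}-\mu\norm\phi^2\notag\\
&=:\Phi(\chi,\phi,w,v).\label{Phi}
\end{align}
As in the Bessel--Legendre method~\cite{SG}, let $\psi$ be the orthogonal projection of $\phi$ onto polynomials of degree at most $d$, where $d\ge\deg\Xi$. For every scalar polynomial $h$ of degree at most $d$,
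\begin{align}
\tau_i\textstyle\int h\dot\psi_i={}&h(0)v_0-h(-1)v_i-\textstyle\int h'\psi_i+\tau_i\int hL_{2i}\mathsf y.\label{mom}
\end{align}
Thus $(\chi,\psi)$ is the state of a finite-dimensional system with input $(w,v)$. We claim that, for some $d$, this system and the form $\Phi(\chi,\psi,w,v)$ satisfy the hypothesis of the KYP lemma. The condition at zero state holds by the choice of $\kappa$ and $\mu$.

Suppose the frequency condition fails for every $d$. Then there are frequencies $\omega_d$ and vectors $(\chi_d,\psi_d,w_d,v_d)$ of norm one, with $\psi_d$ measured in $L_2$, which satisfy the harmonic equations and $\Phi\ge0$. Pass to a subsequence along which $(\chi_d,w_d,v_d)\to(\chi,w,v)$, $\psi_d\to\phi$ weakly, and $\omega_d\to\omega\in[-\infty,\infty]$. We have $(\chi,w,v)\ne0$, since otherwise $\Phi$ would tend to $-\mu$. Weak lower semicontinuity of the norm gives $\Phi(\chi,\phi,w,v)\ge0$.

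If $\omega$ is infinite, divide the harmonic equations by $\omega_d$, keeping $h$ fixed in \eqref{mom}. This gives $\chi=0$ and $\phi=0$, which contradicts the negativity of $\Phi_0$ at $\chi=0$.

If $\omega$ is finite, then \eqref{mom} holds for all polynomials $h$, with $\phi$ and $\jw\phi$ in place of $\psi$ and $\dot\psi$. By density it holds for all $h\in C^1$. Hence $\phi_i\in W^{1,2}$, $\phi_i(0)=v_0$ and $\phi_i(-1)=v_i$, and the limit is a harmonic solution of the cascade. Along this solution $V_1$ is constant, so \eqref{Phi} gives $|e|\ge\gamma|w|$. By \eqref{rat}, $w=0$. Stability then forces $(\chi,v)=0$, a contradiction. This proves the claim.

Let $V$ be the sum of $V_1$ and the quadratic form in $(\chi,\psi)$ supplied by the KYP lemma. Since $d\ge\deg\Xi$,
\[
\Phi(\chi,\phi,w,v)=\Phi(\chi,\psi,w,v)-\mu\norm{\phi-\psi}^2.
\]
Therefore, for some $\varepsilon>0$, all $(\xi,w)\in\X$ and all $\zeta$,
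\begin{align}
&\dot V+|e|^2-\gamma^2|w|^2\notag\\
&\qquad\le-\varepsilon\big(\norm\xi^2+|\zeta|^2+|w|^2+|v|^2\big).\label{diss}
\end{align}

\emph{Step 4: eliminating the correction.}
Along classical solutions with $w=0$, the functional $V$ is nonincreasing and tends to zero. Thus $V\ge0$ on a dense set, and hence everywhere. The derivative of $\norm\xi^2$ is
\[
2x^T\dot x+\sum_{i=1}^K\Big(\frac{|v_0|^2-|v_i|^2}{\tau_i}+2\ip{\phi_i}{L_{2i}\mathsf y}\Big),
\]
which is at most a constant times $\norm\xi^2+|w|^2+|v|^2$. We may therefore add a small positive multiple of $\norm\xi^2$ to $V$ and retain \eqref{diss} with a smaller $\varepsilon$. Write the result as
\[
V=\ip\xi{\mcl P_{11}\xi}+2\ip\xi{\mcl P_{12}\zeta}+\zeta^TP_{22}\zeta.
\]
Then $\mcl P_{11}$ is coercive and has $R_1=R_2$, and both $\mcl P_{11}$ and $\mcl P_{12}$ have polynomial parameters. At $\zeta=0$ we have $e=\mathsf z$ and
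\[
\dot V=2\ip\xi{\mcl P_{11}\mathsf f+(\mcl P_{11}\mcl L+\mcl P_{12}B_Y)\mathsf y}.
\]
By \eqref{diss}, the operators $\mcl P=\gamma^{-1}\mcl P_{11}$ and $\mcl Z=\gamma^{-1}(\mcl P_{11}\mcl L+\mcl P_{12}B_Y)$ form a strict solution of \eqref{lpi}.\hfill$\blacksquare$
\end{appendix}

\end{document}
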